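# A Short Proof of Exactness for Efficient Label Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujiwara and Irie (2014) accelerate label propagation by enclosing each labeling score between two bounds and retiring labels that need no further updates. Their main theorem states that this pruning never changes a label of the optimal solution. This paper gives a short, self-contained proof for the same algorithm, with the same bounds and the same $O(cnt)$ cost, where $n$ counts data points, $c$ counts labels, and $t$ is the mean number of iterations per label. Both bounds come from substituting a vector into one identity, and exactness follows by examining only the best label of each point. No spectral theory is needed. We also show that the algorithm stops exactly when no point has a tie for its best label.

## 1. Introduction

Label propagation (Zhou et al., 2003) classifies the nodes of a partly labeled graph. It solves one linear system per label and gives each node the label with the highest score. An iterative solver avoids matrix inversion, but stopping it at a fixed tolerance can change the answer. Fujiwara and Irie (2014) replace the tolerance by a test on lower and upper bounds of the scores. They prove that the output is optimal (their Theorem 1) and costs $O(cnt)$ time (their Theorem 2). Their analysis has eleven lemmas and uses the Perron–Frobenius theorem and an eigendecomposition.

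In this paper, we derive both theorems from two elementary lemmas. The original proof estimates the tail of a power series term by term. We instead write the whole error as a nonnegative matrix times a residual, so that only one propagation step has to be examined.

The ingredients are classical. Expressing an error through a residual is standard in numerical linear algebra (Golub & Van Loan, 2012). MacQueen (1966) and Porteus (1971) bound the solution of a discounted problem from a single step by monotonicity, and our argument for the lower bound is of this kind. Nathan et al. (2017) use residuals to certify Katz rankings. Fujiwara et al. (2013) prune PageRank computations with two-sided bounds. Van der Grinten et al. (2018) do so for Katz centrality, and they note that bounds never separate tied scores. Their short analysis concerns different bounds, which are monotone in the iteration count and require the damping factor to be below the reciprocal of the maximum degree. We need neither property. For the theorem of Fujiwara and Irie itself, theirs is the only earlier proof we know.

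Section 2 fixes the setting. Section 3 gives the proof. Section 4 compares it with the original, and Section 5 concludes.

## 2. Preliminary

Let $\mathbb{X}=\{x_1,\dots,x_n\}$ be the data points and $\mathbb{L}$ a set of $c$ labels. The weight matrix $\mathbf{W}$ of the graph is symmetric and nonnegative. Its row sums $D_{ii}$ are positive and form the diagonal matrix $\mathbf{D}$. For a $k$-NN graph with fixed $k$, it has $O(n)$ nonzero entries; we use this only for the running time. Put $\mathbf{S}=\mathbf{D}^{-1/2}\mathbf{W}\mathbf{D}^{-1/2}$ and fix $0<\alpha<1$.

For a label $l$, let $\mathbf{y}\in\{0,1\}^n$ indicate the points initially labeled $l$. The score vector $\mathbf{f}$ of this label, with entries $f(x|l)$, is the solution of

$$(\mathbf{I}-\alpha\mathbf{S})\mathbf{f}=(1-\alpha)\mathbf{y}. \tag{1}$$

The *optimal solution* gives $x$ a label that maximizes $f(x|l)$. The factor $1-\alpha$ does not affect this choice, and it is the normalization under which Fujiwara and Irie state their bounds.

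Inequalities and maxima of vectors are taken entrywise, $\mathbf{1}$ is the all-ones vector, and arithmetic is exact. Table 1 defines the remaining symbols. Those with subscript $t$ depend on the label.

*Table 1. Notation, for $t=0,1,2,\dots$*

| Symbol | Definition |
|---|---|
| $\sigma$ | Smallest row sum of $\mathbf{S}$ |
| $\overline{\mathbf{s}}$ | Vector with $i$-th entry $\max_j S_{ij}$ |
| $\mathbf{p}_t$ | Propagation vector $\mathbf{S}^t\mathbf{y}$ |
| $m_t$ | Smallest entry of $\mathbf{p}_t$ |
| $\mathbf{g}_t$ | Partial sum $(1-\alpha)\sum_{\tau=0}^{t}\alpha^\tau\mathbf{p}_\tau$ |
| $\mathbf{d}_t$ | $\max\{\mathbf{p}_t-\mathbf{p}_{t-1},\mathbf{0}\}$ for $t\ge1$, and $\mathbf{d}_0=\mathbf{y}$ |
| $\delta_t$ | Sum of the entries of $\mathbf{d}_t$ for $t\ge 1$, and $\delta_0=n$ |

## 3. Proposed proof

Section 3.1 outlines the argument. Section 3.2 proves the bounds, Sections 3.3 and 3.4 state the algorithm, and Section 3.5 proves the theorems. Section 3.6 discusses other graphs. Definitions 1–3 and Algorithm 1 are those of Fujiwara and Irie, in our notation.

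### 3.1. Ideas

The inverse of $\mathbf{I}-\alpha\mathbf{S}$ is nonnegative. A one-sided estimate on the residual of a guess for $\mathbf{f}$ therefore gives a one-sided estimate on its error. We use guesses of the form $\mathbf{g}_t+\alpha^{t+1}\mathbf{z}$. A constant $\mathbf{z}$ yields the lower bound, and $\mathbf{z}=\mathbf{p}_t$ yields the upper bound.

For exactness, the best label of a point can be retired only when its lower bound exceeds the true score of every rival. No later lower bound of a rival can then overtake it.

### 3.2. Lower/upper bounds

**Definition 1 (Lower bound)**

$$\underline{\mathbf{f}}_t=\mathbf{g}_t+\alpha^{t+1}\beta_t\mathbf{1},\qquad \beta_t=\frac{(1-\alpha)\sigma m_t}{1-\alpha\sigma}.$$

**Definition 2 (Upper bound)**

$$\overline{\mathbf{f}}_t=\mathbf{g}_t+\alpha^{t+1}\Big(\mathbf{p}_t+\frac{n\delta_t}{1-\alpha}\,\overline{\mathbf{s}}\Big).$$

The first lemma contains all that we need about the graph.

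**Lemma 1 (Inverse matrix)** *We have $\sigma\le1$, and every power of $\mathbf{S}$ has entries in $[0,1]$. Hence $\mathbf{R}=(\mathbf{I}-\alpha\mathbf{S})^{-1}$ exists and has entries in $[0,\frac1{1-\alpha}]$.*

**Proof** The positive vector $\mathbf{v}=\mathbf{D}^{1/2}\mathbf{1}$ satisfies the familiar relation $\mathbf{S}\mathbf{v}=\mathbf{D}^{-1/2}\mathbf{W}\mathbf{1}=\mathbf{v}$. At a smallest entry $v_i$, this gives $\sigma v_i\le\sum_jS_{ij}v_j=v_i$, so $\sigma\le1$. Each $\mathbf{S}^\tau$ is nonnegative, symmetric, and fixes $\mathbf{v}$, so

$$(\mathbf{S}^\tau)_{ij}\le\min\{v_i/v_j,\;v_j/v_i\}\le1.$$

Thus $\sum_{\tau\ge0}\alpha^\tau\mathbf{S}^\tau$ converges, inverts $\mathbf{I}-\alpha\mathbf{S}$, and has entries in the stated range. □

**Lemma 2 (Lower/upper bounds)** *For every label and every $t\ge0$, we have $\underline{\mathbf{f}}_t\le\mathbf{f}\le\overline{\mathbf{f}}_t$.*

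**Proof** Telescoping gives $(\mathbf{I}-\alpha\mathbf{S})\mathbf{g}_t=(1-\alpha)(\mathbf{y}-\alpha^{t+1}\mathbf{p}_{t+1})$. Together with (1), this shows that every vector $\mathbf{z}$ satisfies

$$\mathbf{f}-\mathbf{g}_t-\alpha^{t+1}\mathbf{z}=\alpha^{t+1}\mathbf{R}\big[(1-\alpha)\mathbf{p}_{t+1}-(\mathbf{I}-\alpha\mathbf{S})\mathbf{z}\big]. \tag{2}$$

*Lower bound.* Take $\mathbf{z}=\beta_t\mathbf{1}$. Since $\beta_t\ge0$,

$$(\mathbf{I}-\alpha\mathbf{S})\mathbf{z}\le(1-\alpha\sigma)\beta_t\mathbf{1}=(1-\alpha)\sigma m_t\mathbf{1}\le(1-\alpha)\mathbf{p}_{t+1}.$$

The bracket in (2) is therefore nonnegative. So is $\mathbf{R}$, and hence $\mathbf{f}\ge\underline{\mathbf{f}}_t$.

*Upper bound.* Take $\mathbf{z}=\mathbf{p}_t$. The bracket becomes $\mathbf{p}_{t+1}-\mathbf{p}_t$. It equals $\mathbf{S}(\mathbf{p}_t-\mathbf{p}_{t-1})$ if $t\ge1$ and $\mathbf{S}\mathbf{y}-\mathbf{y}$ if $t=0$, so it is at most $\mathbf{S}\mathbf{d}_t$. The entries of $\mathbf{d}_t$ are nonnegative and sum to at most $\delta_t$. By Lemma 1,

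$$\mathbf{R}(\mathbf{p}_{t+1}-\mathbf{p}_t)\le\mathbf{R}\mathbf{S}\mathbf{d}_t=\mathbf{S}\mathbf{R}\mathbf{d}_t\le\frac{\delta_t}{1-\alpha}\mathbf{S}\mathbf{1}\le\frac{n\delta_t}{1-\alpha}\overline{\mathbf{s}}.$$

Substituting into (2) gives $\mathbf{f}\le\overline{\mathbf{f}}_t$. □

### 3.3. Label set

Iteration $t$ updates only a set $\mathbb{L}_t$ of *active* labels. The other labels are *retired* and keep their last bounds. We write $\underline f(x|l)$ and $\overline f(x|l)$, without a subscript, for the values currently stored.

**Definition 3 (Label set)** *Let $\mathbb{L}_0=\mathbb{L}$. A label $a\in\mathbb{L}_t$ belongs to $\mathbb{L}_{t+1}$ if and only if, after the updates of iteration $t$, some point $x$ satisfies both of the following:*

- *(A) $\underline f(x|a)\le\overline f(x|b)$ for some $b\in\mathbb{L}\setminus\{a\}$;*
- *(B) $\overline f(x|a)\ge\underline f(x|b)$ for all $b\in\mathbb{L}$.*

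*Retired labels never return.*

### 3.4. Labeling algorithm

**Algorithm 1** (Fujiwara & Irie, 2014)

1. Set $t:=0$ and $\mathbb{L}_0:=\mathbb{L}$.
2. For each label in $\mathbb{L}_t$, compute $\mathbf{p}_t$ and store $\underline{\mathbf{f}}_t$ and $\overline{\mathbf{f}}_t$.
3. Form $\mathbb{L}_{t+1}$ by Definition 3. If it is nonempty, increase $t$ by one and return to step 2.
4. Give each point $x$ the label $\arg\max_{l\in\mathbb{L}}\underline f(x|l)$.

For $t\ge1$, the original implementation performs step 2 by adding increments (its Equations (12) and (13)). These are the consecutive differences of Definitions 1 and 2,

$$\underline{\mathbf{f}}_t-\underline{\mathbf{f}}_{t-1}=\alpha^t\big\{(1-\alpha)\mathbf{p}_t+(\alpha\beta_t-\beta_{t-1})\mathbf{1}\big\},$$

$$\overline{\mathbf{f}}_t-\overline{\mathbf{f}}_{t-1}=\alpha^t\Big\{\mathbf{p}_t-\mathbf{p}_{t-1}+\frac{n(\alpha\delta_t-\delta_{t-1})}{1-\alpha}\overline{\mathbf{s}}\Big\},$$

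so it stores the same values.

### 3.5. Theoretical analyses

By Lemma 2, every stored pair of bounds encloses the true score, whichever iteration produced it. This is the only fact that the main theorem needs.

**Theorem 1 (Labeling results)** *The labeling returned by Algorithm 1 is the optimal one: each point $x$ receives the unique label that maximizes $f(x|\cdot)$.*

**Proof** Fix $x$, let $a$ maximize $f(x|\cdot)$, and consider the test at which $a$ is retired. Condition (B) holds at $x$, because $\overline f(x|a)\ge f(x|a)\ge f(x|b)\ge\underline f(x|b)$ for all $b$. So (A) fails, which gives

$$\underline f(x|a)>\overline f(x|b)\ge f(x|b)\qquad\text{for all }b\ne a. \tag{3}$$

In particular, $a$ is the only maximizer. The value $\underline f(x|a)$ never changes again, and $\underline f(x|b)$ never exceeds $f(x|b)$. Step 4 therefore selects $a$. □

**Theorem 2 (Computational cost)** *On a graph with $O(n)$ edges, Algorithm 1 returns its labeling in $O(cn\bar t)$ time, where $\bar t=\frac1c\sum_t|\mathbb{L}_t|$ is the mean number of iterations per label.*

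**Proof** Preprocessing and step 4 cost $O(cn)$. For each active label, step 2 takes one sparse matrix–vector product and $O(n)$ further operations.

For step 3, keep at each point the largest lower bound and the largest upper bound among the retired labels. Maintaining these costs $O(n)$ per retirement. A scan of these two values and the active labels finds the largest lower bound and the two largest upper bounds among those scanned. They decide (A) and (B) at that point in $O(1)$ time per active label. Iteration $t$ thus costs $O(n|\mathbb{L}_t|)$, and we sum over $t$. □

This completes the proof of both original theorems. Fujiwara and Irie assume termination in their proof. The following supplement, which is not used above, says when that assumption holds.

**Theorem 3 (Termination)** *Algorithm 1 stops if and only if $f(x|\cdot)$ has a unique maximizer for every $x$.*

**Proof** Necessity follows from Theorem 1. For sufficiency, suppose that the set $\mathbb{A}$ of labels that are never retired is nonempty. Lemma 1 gives $\mathbf{0}\le\mathbf{p}_t\le n\mathbf{1}$ and $\delta_t\le n^2$, so $\overline{\mathbf{f}}_t-\underline{\mathbf{f}}_t\to\mathbf{0}$. By Lemma 2, the stored bounds of labels in $\mathbb{A}$ converge to their scores.

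Fix $x$ with best label $a$. Take $b\ne a$ such that at least one of $a,b$ lies in $\mathbb{A}$. We claim that eventually $\overline f(x|b)<\underline f(x|a)$.

- If both lie in $\mathbb{A}$, the two sides tend to $f(x|b)<f(x|a)$.
- If $a$ is retired, (3) gives $\underline f(x|a)>f(x|b)=\lim\overline f(x|b)$.
- If $b$ is retired, it satisfied (A) at $x$ in its last test, since $\underline f(x|b)\le f(x|a)\le\overline f(x|a)$. So it failed (B), and $\overline f(x|b)<\max_l f(x|l)=\lim\underline f(x|a)$.

Hence, in all late iterations, $a$ fails (A) at $x$ if it lies in $\mathbb{A}$, and every other label of $\mathbb{A}$ fails (B) at $x$. There are finitely many points, so every label of $\mathbb{A}$ is retired, a contradiction. □

Ties do occur. On a three-node path with equal weights and differently labeled ends, the middle node is tied by symmetry. The assumption of termination therefore cannot be dropped.

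### 3.6. Extension

Symmetry was used only to prove Lemma 1. The conclusions of that lemma also hold for any nonnegative $\mathbf{S}$ with unit row sums, because its powers have the same two properties. Theorems 1–3 therefore hold for such matrices too.

Separately from their theorems, Fujiwara and Irie state modified bounds without proof for matrices with unit row sums and possibly negative entries (their Definition 4). We do not claim those bounds. The upper one omits the factor $n$ from Definition 2, and unit row sums alone do not justify this.

To see why, write $u\to w$ when $S_{uw}>0$, and spread each row equally over its arcs. Take the arcs $u\to w_i\to z$ for $i=1,\dots,5$, together with $z\to q$, $q\to q'$ and $q'\to q$. Let $\mathbf{y}$ indicate $\{q,q'\}$ and let $\alpha=1/2$. The score of $u$ is $\alpha^3=1/8$. Since $\delta_1=1$, the modified upper bound at $t=1$ is only $1/10$.

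## 4. Comparative evaluation

Table 2 sets the two proofs side by side. Lemma numbers in the middle column refer to Fujiwara and Irie (2014).

*Table 2. Ingredients of each proof.*

| Step | Original proof | This paper |
|---|---|---|
| Facts about $\mathbf{S}$ | Lemmas 1 and 4: a quoted eigenvalue bound, Perron–Frobenius, eigendecomposition | $\mathbf{S}\mathbf{v}=\mathbf{v}$ and symmetry |
| Lower bound | Lemmas 2 and 3: induction on future iterates, limit of the power method, tail summation | $\mathbf{z}=\beta_t\mathbf{1}$ in (2) |
| Upper bound | Lemmas 5 and 6: growth estimate for all future iterates, summation of $\sum\tau\alpha^\tau$ | $\mathbf{z}=\mathbf{p}_t$ in (2) |
| Exactness | Lemmas 9–11 and a case analysis of accepted and rejected labels | Inequality (3) for the best label |

We retain from their Lemma 5 the step of replacing $\mathbf{p}_t-\mathbf{p}_{t-1}$ by its positive part.

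The shorter proof also settles three details that the original leaves implicit. It covers the upper bound at $t=0$, where $\mathbf{p}_{t-1}$ is undefined. It allows the stored bounds of different labels to come from different iterations. Finally, it charges the test to active labels only, which is needed for the cost to depend on the mean number of iterations rather than the maximum.

## 5. Conclusions

The exactness of the Fujiwara–Irie algorithm follows from a nonnegative inverse, one residual identity, and one observation about the best label. The bounds, the pruning rule, and the running time are unchanged. The same lemmas show that a tie for the best label is the only obstacle to termination.
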